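\documentclass[10pt]{article}
\usepackage[numbers,sort]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bz}{\bar{\zeta}}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\hub}{hub}

\title{\textbf{No Server Can Make Local SGD Optimal for\\ Heterogeneous Distributed Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth convex distributed optimization in which the machines run plain SGD between communications and the server is unrestricted. It may be randomized, sees every local gradient, and chooses a separate starting point and stable stepsize for every machine in every round. For local gradients within $\bz$ of the global gradient, we show that (i) every such method has worst-case error $\tilde\Omega(\min\{HB^2/R^2,\ \bz B/R^{5/6}\})$ after $R$ rounds, for any number of local steps, even without noise and even if the local objectives differ only by linear terms; (ii) Accelerated Minibatch SGD is therefore optimal in this class, up to logarithms, once $\bz\ge HB/R^{7/6}$; and (iii) the entire class is polynomially suboptimal, since a proximal term in the local update gives $O(\bz B/R)$. Client drift cannot be fully corrected at the server.
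\end{abstract}

\section{Introduction}

Many algorithms for distributed learning with limited communication have two loops. In the inner loop, each machine runs SGD on its own data. In the outer loop, a server combines the results and decides where to continue. When the data are heterogeneous, the inner loops drift toward different minimizers, and there are two kinds of remedy. One changes the local update, with a proximal term \citep{li2020} or a control variate \citep{karimireddy2020}. The other leaves the local update alone and improves the server, with an outer stepsize, momentum or adaptivity \citep{reddi2021,khaled2025}. The second kind is attractive because it asks nothing new of the machines.

\citet{woodworth2020} compared the two simplest such methods, Local SGD and Minibatch SGD. They showed that heterogeneity hurts the former but not the latter, and that Local SGD can nevertheless win when a uniform bound $\bz$ on the heterogeneity is small. They asked whether separate inner and outer stepsizes can do better, and whether improving on Accelerated Minibatch SGD at intermediate heterogeneity calls for new methods. If heterogeneity is bounded only at the optimum, \citet{patel2024} showed that no zero-respecting method improves on it. Under the uniform bound, improvement is possible. But does it really take a new local update? Or can a good enough server extract from ordinary SGD runs everything that local computation has to offer?

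There are reasons to expect that it can. For homogeneous data, outer Nesterov momentum accelerates Local SGD \citep{khaled2025}. For heterogeneous data, the lower bounds of \citep{karimireddy2020,woodworth2020,glasgow2022,patel2026} concern particular averaging rules, and those of \citep{charles2021,wang2026} concern the fixed point of a particular update. They do not apply to a server that measures each machine's drift and cancels it, for instance by starting that machine further upstream. The averaged update can be a non-conservative vector field \citep{charlesrush2022}, but a server that sees whole trajectories need not follow that field. Algorithm-independent lower bounds \citep{arjevani2015,woodworth2021} cannot decide the question either, since they treat both remedies alike.

In this paper, we prove that no server is good enough. Our lower bound leaves the server unrestricted and uses only the fact that the machines take stable gradient steps on their own objectives. It exceeds, by a polynomial factor, the error of a simple method with proximal local steps. In particular, there is a range of heterogeneity in which Accelerated Minibatch SGD can be beaten, but not by any way of orchestrating Local SGD.

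\section{Setup}\label{sec:setup}

There are $M\ge2$ machines, and the goal is to minimize $F=\frac1M\sum_{m=1}^M F_m$ over a Euclidean space. Each $F_m$ is \textbf{convex and $H$-smooth}, and $F$ has a minimizer with $\nrm{x^*}\le B$ and value $F^*$. Machine $m$ can compute independent unbiased estimates of $\nabla F_m$ with \textbf{variance at most $\sigma^2$}. It computes $K$ of them in each of $R$ rounds. As in \citep{woodworth2020}, the \textbf{heterogeneity} is bounded by
\begin{equation}\label{eq:zeta}
\nrm{\nabla F_m(x)-\nabla F(x)}\le\bz\qquad\text{for all }x,m.
\end{equation}

\begin{definition}[Server-side method]\label{def:server}
In round $r$, a server-side method chooses for each machine $m$ a point $x^m_{r,0}$ and a stepsize $\eta_r^m\in[0,2/H]$. The machine computes
\[
x^m_{r,k+1}=x^m_{r,k}-\eta^m_r\,g^m_{r,k},\qquad k=0,\dots,K-1,
\]
where $g^m_{r,k}$ is a stochastic gradient of $F_m$ at $x^m_{r,k}$, and it reports all of these gradients. The choices in each round, and the output $\hat x$, are arbitrary measurable functions of the earlier reports and a random seed.
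\end{definition}

The bound $2/H$ is the stability threshold of gradient descent. Minibatch SGD and its accelerated version are the case $\eta^m_r=0$. The class also contains Local SGD, the inner/outer stepsize method of \citep[Section 6]{woodworth2020}, and Local SGD with any outer optimizer, such as FedAdam \citep{reddi2021}. It further contains methods that keep a model for each machine, or that combine runs of different lengths and stepsizes. We make no span or zero-respecting assumption.

\section{A lower bound for every server}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For any $H,B,\bz>0$, any $M\ge2$ and $K,R\ge1$, and any server-side method, there are objectives as in Section~\ref{sec:setup}, with $\sigma=0$ and with every $F_m-F$ linear, such that
\[
\E F(\hat x)-F^*\ \ge\ \frac{c}{\log^{10}(2R)}\,\min\left\{\frac{HB^2}{R^2},\ \frac{\bz B}{R^{5/6}}\right\}.
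\]
If the stepsize may also be chosen adaptively in $[0,2/H]$ at every local step, the same holds with $R^{7/3}$ in place of $R^2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The dimension is $\tilde O(R^3\log M)$, and neither the construction nor the bound depends on $K$. The limitation therefore persists when a machine evaluates far more gradients than there are dimensions. It comes from where gradient descent places those evaluations.

\paragraph{The construction.} We start from a smoothed, randomly rotated version of Nemirovski's function $\max_{j\le N}(x_j+b_j)$ with decreasing offsets $b_j$. These ingredients are standard \citep{nemirovski1994,guzman2015,woodworth2016}. One gradient of this function reveals one new coordinate. A long run of gradient descent reveals many, because it lowers the leading piece until the later pieces catch up. We must prevent this from every starting point the server can find.

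We use the drift itself to do so. The linear term in $F_m$ pushes one extra coordinate along at a steady speed, and this coordinate serves as a clock. Each piece is coupled to a vector of auxiliary coordinates in a direction that rotates with the clock. The auxiliary vector follows with a phase lag, which makes its effect on the pieces nearly antisymmetric: gradient weight on piece $j$ raises the earlier pieces and lowers the later ones. Weight is thus pushed away from the unexplored coordinates. Strong damping erases whatever the server writes into the auxiliary vector, and one further piece stops all exploration when the clock runs out.

Sustaining this for time $T$ takes about $T$ rotations of strength $T$. Convexity then requires a clock speed, and hence a heterogeneity, of about $T$. The clock uses up about $T^3$ of function value, which leaves room for $N=T^3$ pieces. So $\bz\approx N^{1/3}$ and $B\approx N^{3/2}$, and the error is about $N=\bz B/N^{5/6}$.

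\medskip
Accelerated Minibatch SGD has error $O(HB^2/R^2+\sigma B/\sqrt{MKR})$ at every level of heterogeneity \citep[Theorem 1]{woodworth2020}. Every algorithm has worst-case error $\Omega(\min\{\sigma B/\sqrt{MKR},HB^2\})$, even for homogeneous data \citep[Theorem 1]{woodworth2021}. With Theorem~\ref{thm:lower}, these facts give a tight rate.

\begin{corollary}\label{cor:mb}
If $\bz\ge HB/R^{7/6}$ and $\sigma\le HB\sqrt{MKR}$, then Accelerated Minibatch SGD is optimal among server-side methods up to a factor $O(\log^{10}(2R))$.
\end{corollary}

In this regime, no combination of inner stepsize, outer stepsize and outer momentum gains more than logarithmic factors over setting the inner stepsize to zero.

\begin{table}[t]
\renewcommand{\arraystretch}{1.35}
\centering
\begin{tabular}{ll}
\hline\hline
Method/Analysis & Worst-case error\\
\hline\hline
Accelerated Minibatch SGD \citep{woodworth2020} & $\lesssim HB^2/R^2$\\
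Local SGD \citep{woodworth2020} & $\lesssim (H\bz^2B^4)^{1/3}/R^{2/3}$\\
Local SGD \citep{patel2026} & $\lesssim \bz B/\sqrt R$\\
\hline
Every server-side method (Theorem~\ref{thm:lower}) & $\gtrsim\min\{HB^2/R^2,\ \bz B/R^{5/6}\}$\\
\hline
Proximal local steps with outer momentum (Theorem~\ref{thm:upper}) & $\lesssim \bz B/R$\\
\hline\hline
\end{tabular}
\caption{Rates under \eqref{eq:zeta} for $\sigma=0$ and large $K$, without logarithmic factors.\label{tab:rates}}
\end{table}

\section{Changing the local update is strictly better}\label{sec:upper}

To see that Theorem~\ref{thm:lower} is a limitation of Local SGD and not of the problem, consider FedProx \citep{li2020} with outer momentum. Let $t=B/(\bz R)$ and $\kappa=1+tH$. Let $a_0=0$, $a_r=\frac12\big(1+(1+4a_{r-1}^2)^{1/2}\big)$ and $x_0=w_1=0$. In round $r$, machine $m$ starts at $w_r$ and takes $K$ gradient steps of size $t/\kappa$ on
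\[
F_m(x)+\tfrac1{2t}\nrm{x-w_r}^2.
\]
The server averages the results to get $x_r$ and sets $w_{r+1}=x_r+\frac{a_r-1}{a_{r+1}}(x_r-x_{r-1})$.

\begin{theorem}\label{thm:upper}
If $\sigma=0$ and $K\ge2\kappa\ln(5R\kappa)$, then $F(x_R)-F^*\le17\,\bz B/R$.
\end{theorem}

The technique here is not new. The method is G\"uler's accelerated proximal point algorithm \citep{guler1992} applied to the proximal average of the $F_m$, and \citet{yu2013} made the same use of that average for Lipschitz functions. Appendix~\ref{app:upper} gives a proof under \eqref{eq:zeta} with finite $K$. The two theorems together give the separation shown in Table~\ref{tab:rates}.

\begin{corollary}\label{cor:sep}
Let $\sigma=0$ and let $K$ be as in Theorem~\ref{thm:upper}. The worst-case error of every server-side method exceeds that of the method above by a factor
\[
\tilde\Omega\left(\min\left\{\frac{HB}{\bz R},\ R^{1/6}\right\}\right).
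\]
\end{corollary}

Up to logarithms, there are three regimes. For $\bz\ge HB/R$, neither Local SGD nor Theorem~\ref{thm:upper} improves on Accelerated Minibatch SGD. For $HB/R^{7/6}\le\bz\ll HB/R$, local computation helps, \emph{but only if the local update is changed}. For smaller $\bz$, every server-side method loses a factor of at least $R^{1/6}$.

On the hard instances themselves, the gap is unbounded. Since $F_m-F$ is linear, one exchange of gradients gives each machine an exact control variate, as noted in \citep{patel2024}. A second round of corrected gradient steps then has error $O(HB^2/K)$, whereas Theorem~\ref{thm:lower} holds for all $K$. For the same reason, assuming that the local Hessians are similar, or even equal, does not avoid the lower bound.

\section{Discussion}

Outer optimizers and corrected local updates are often treated as two routes to the same goal. Our results show that they differ in power. A server with complete information, which may place every machine wherever it likes, still cannot reproduce the effect of one proximal term in the inner loop. In this sense the new methods that \citet{woodworth2020} anticipated are necessary.

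We have not determined the best server-side rate when $\bz<HB/R^{7/6}$. For $\sigma=0$ and large $H$ and $K$, it lies between $\bz B/R^{5/6}$ and $\bz B/\sqrt R$, and we do not claim that $5/6$ is the right exponent. Our lower bound also does not cover strongly convex objectives, local stepsizes above $2/H$, or inner optimizers with momentum or preconditioning. Which of these changes to the inner loop already recover the rate $\bz B/R$?

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We build the instance in convenient units and rescale it at the end. Let $D\ge D_0$ be an integer, where $D_0$ is a sufficiently large universal constant. Set
\begin{gather*}
N=2^D,\qquad T=N^{1/3},\qquad \gamma=\frac1{100D},\qquad G=\sqrt{12T},\qquad A=2DG,\qquad \rho=D^3G,\\
L=D^4T,\qquad \delta=D^7,\qquad B_0=3\delta N^{3/2},\qquad b_j=\delta(2N-j)\quad(j=1,\dots,N).
\end{gather*}
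The notation $O(\cdot)$ hides universal constants. We will use that $T$ exceeds any fixed power of $D$, and that
\begin{equation}\label{eq:sizes}
A\rho=\frac{24L^2}{D^4T},\qquad \delta N=\frac{L^2T}{D},\qquad \frac AT=\frac{24D}{G}.
\end{equation}
Complex vector spaces are treated as real Euclidean spaces, with $\inner aw=\re(a^*w)$.

\subsection{The objectives}

We first define the vectors that couple the pieces to the auxiliary coordinates. They are a complex variant of the binary tree representation of prefix sums, used for example in \citep{dwork2010}. Identify $1,\dots,N$ with the leaves of a complete binary tree, from left to right. Leaves have height $0$. Define $\psi_j\in\CC^{N-1}$, with one coordinate for each internal node $\nu$, by
\[
\psi_j(\nu)=\sqrt{\mathrm{height}(\nu)}\cdot\begin{cases}\ii&\text{if $j$ is in the left subtree of $\nu$,}\\ 1&\text{if $j$ is in the right subtree of $\nu$,}\\ 0&\text{otherwise.}\end{cases}
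\]
For $r\in\R^N$, write $\Psi r=\sum_jr_j\psi_j$ and $r_{>j}=\sum_{l>j}r_l$.

\begin{lemma}\label{lem:tree}
(a) For $r\in\R^N$ and all $j$, we have $\nrm r\le\nrm{\Psi r}$ and $|r_{>j}|\le\sqrt D\,\nrm{\Psi r}$.

(b) Suppose $|\re\beta|\le4\gamma$ and $\im\beta\le-2/5$. Let $S_{lj}=\re(\beta\,\psi_l^*\psi_j)$ and $S'_{lj}=\re(\beta\,\overline{\psi_l^*\psi_j})$. Then $S_{lj}$ is nondecreasing in $l$, and $S'_{lj}$ is nonincreasing in $l$. Moreover, $S_{lj}-S_{l'j}\ge1/3$ whenever $l'<j\le l$.
\end{lemma}
\begin{proof}
(a) The coordinates of $\Psi r$ at height $1$ are $\ii r_{2n-1}+r_{2n}$, which gives the first claim. The set $\{l>j\}$ is a disjoint union of at most $D$ right subtrees. The sum of $r$ over the right subtree of $\nu$ is $\re(\Psi r)(\nu)/\sqrt{\mathrm{height}(\nu)}$, so Cauchy--Schwarz gives the second claim.

(b) Let $s_{lj}$ be $\mathrm{sign}(l-j)$ times the height of the lowest common ancestor of $l$ and $j$. It is a nondecreasing integer function of $l$, and
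\[
\psi_l^*\psi_j=\sum_{n=|s_{lj}|+1}^Dn\;+\;\ii\,s_{lj}.
\]
The real part changes by at most $D$ when $s_{lj}$ increases by one. Each such increase therefore raises $S_{lj}$, and lowers $S'_{lj}$, by at least $2/5-4\gamma D\ge1/3$. Finally, $s_{l'j}<0\le s_{lj}$ when $l'<j\le l$.
\end{proof}

Let $a_{ll'}=G(\psi_l,\overline{\psi_{l'}})\in\CC^{2N-2}$, so that $\nrm{a_{ll'}}\le A$. The two blocks serve the two directions in which the clock can run. For $(\tau,x,w)\in\R\times\R^N\times\CC^{2N-2}$, define
\begin{equation}\label{eq:h0}
h_0(\tau,x,w)=\max\Big\{L\tau,\ \max_{j\le\min\{l,l'\}}\big(x_j+b_j+\inner{a_{ll'}}w\big)\Big\},
\end{equation}
where $j,l,l'$ range over $\{1,\dots,N\}$. We call $L\tau$ the \emph{guard}, and the other affine functions the \emph{chain pieces} $(j,l,l')$. Let $h$ be the Moreau envelope of $h_0$ with parameter $\gamma$. It is convex and $1/\gamma$-smooth, and $h\ge h_0-\gamma L^2/2$ because $h_0$ is $L$-Lipschitz.

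The optimization variable is $\xi=(X,z,y)\in\R^d\times\CC^{2N-2}\times\R$. Let $U\in\R^{d\times N}$ have orthonormal columns. Let $\hub(s)=\int_0^{\max\{s,0\}}\min\{s',1\}\,ds'$, so that $s-\frac12\le\hub(s)\le\max\{s,0\}$. Fix a smooth function $\phi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and let $\chi(z)=\phi(\nrm z/\rho)z$. Put
\begin{gather*}
x=U^\top X,\qquad \theta=y/L,\qquad w=e^{-\ii\theta}\chi(z),\\
u=\tfrac{L^2}4\hub(|\theta|)+2\hub(\nrm X-B_0)+\hub(\nrm z-\rho).
\end{gather*}
The objectives are
\begin{equation}\label{eq:F}
F(\xi)=h(u/L,\,x,\,w)+\frac\gamma2\nrm z^2+\frac{y^2}{2T},\qquad F_m(\xi)=F(\xi)-\lambda_mLy.
\end{equation}
Here $\lambda_m=1$ on $\lceil M/2\rceil$ machines and $\lambda_m=-\lceil M/2\rceil/\lfloor M/2\rfloor$ on the others. The $F_m$ average to $F$, we have $|\lambda_m|\in[1,2]$, and the heterogeneity is at most $2L$.

\paragraph{Weights and scores.} For a probability distribution $\pi$ on the pieces of $h_0$, let $\pi_0$ be the weight of the guard. With $e_j$ the standard basis of $\R^N$, let
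\[
p=\sum\pi_{jll'}\,e_j,\qquad q=\sum\pi_{jll'}\,e_l,\qquad v=\sum\pi_{jll'}\,a_{ll'}.
\]
The \emph{score} of a piece is its value at the shifted point $(u/L,x,w)-\gamma(L\pi_0,p,v)$:
\begin{equation}\label{eq:score}
\text{guard: }\ u-\gamma L^2\pi_0,\qquad\qquad (j,l,l'):\ \ x_j-\gamma p_j+b_j+\inner{a_{ll'}}{w-\gamma v}.
\end{equation}
A vector is the gradient of a Moreau envelope exactly when it is a subgradient of the original function at the corresponding shifted point. Hence at every point there is a $\pi$ supported on pieces of maximal score, and every such $\pi$ satisfies $\nabla h=(L\pi_0,p,v)$. From now on, $\pi$ denotes such weights. Since $\nrm w\le2\rho$, \eqref{eq:sizes} gives
\begin{equation}\label{eq:small}
|\inner{a_{ll'}}{w-\gamma v}|\le3A\rho\le L^2/4,\qquad \gamma L^2\pi_0\le L^2/4.
\end{equation}

Let $F^{(k)}$ be defined like $F$, but keeping only the guard and the chain pieces with $j\le k$. It depends only on the first $k$ columns of $U$. If $p_j=0$ for all $j>k$ at some point, then the same weights are valid for $F^{(k)}$, so $\nabla F=\nabla F^{(k)}$ at that point.

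\begin{lemma}\label{lem:regular}
$F$ is convex and $O(D)$-smooth, and it has a minimizer of norm $B_0$. If $|x_N|\le\nrm X/(4B_0)$, then $F(\xi)-F^*\ge\delta N/2$.
\end{lemma}
\begin{proof}
The first two derivatives of $\chi$ have norms $O(1)$ and $O(1/\rho)$. So for fixed $v$ with $\nrm v\le A$, the second derivative of $\inner v{e^{-\ii y/L}\chi(z)}$ in the direction $(\dot z,\dot y)$ has absolute value at most
\begin{equation}\label{eq:hess}
O(A)\Big(\frac{\nrm{\dot z}^2}\rho+\frac{\rho\,\dot y^2}{L^2}\Big)=O(D^{-2})\nrm{\dot z}^2+O(D^{-4})\frac{\dot y^2}T\le\gamma\nrm{\dot z}^2+\frac{\dot y^2}T.
\end{equation}
The function $h$ is the supremum of its tangent planes. Hence $F$ is a supremum of functions of the form
\[
\pi_0u+\inner px+\inner vw+\tfrac\gamma2\nrm z^2+\tfrac1{2T}y^2+\text{constant}.
\]
Each of these is convex in $\xi$, by \eqref{eq:hess} and the convexity of $u$. So $F$ is convex.

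The map $\xi\mapsto(u/L,x,w)$ is $O(1)$-Lipschitz. For fixed $\pi$, the function $\pi_0u+\inner px+\inner vw$ is $O(1)$-smooth in $\xi$. By the chain rule, $\nabla F$ is $O(1/\gamma)$-Lipschitz.

Since $h_0\ge u\ge0$, we have $F\ge-\gamma L^2/2$. Take $X=-3\delta N\,U\mathbf 1$, $z=0$ and $y=0$, a point of norm $B_0$. There $u=0$, and every chain piece is at most $-\delta N<-\gamma L^2$. So $\pi_0=1$ and $F=-\gamma L^2/2$, and this point is a minimizer.

It follows that $F-F^*\ge h_0$ everywhere. If $\nrm X>4B_0$, then $h_0\ge u\ge\delta N$. Otherwise $|x_N|\le1$, and the piece $(N,N,N)$ gives $h_0\ge\delta N-1-2A\rho\ge\delta N/2$.
\end{proof}

\subsection{One run of gradient descent}

The heart of the proof is that a run of any length reveals at most $D+1$ new columns of $U$.

\begin{lemma}\label{lem:round}
Let $0\le k<N-D$ and $\bar\eta\in[0,\gamma/6]$. Consider any finite run of gradient descent on any $F_m$, whose stepsizes satisfy $\eta_n\in[0,\gamma/6]$ and $|\eta_n-\bar\eta|\le1/T$. Suppose the starting point satisfies
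\begin{equation}\label{eq:start}
|x_j|\le\nrm X/(4B_0)\qquad\text{for all }j>k.
\end{equation}
Then $\nabla F=\nabla F^{(k+D+1)}$ at every iterate.
\end{lemma}

We begin with two reductions. First, write $z=(z_1,z_2)$ in its two blocks. The isometry $(X,z_1,z_2,y)\mapsto(X,\bar z_2,\bar z_1,-y)$ exchanges the pieces $(j,l,l')$ and $(j,l',l)$. It therefore preserves $F$ and each $F^{(k)}$, and it reverses the sign of $\lambda_m$. So we may assume $\lambda:=\lambda_m\in[1,2]$.

Second, suppose $\nrm X>4B_0$. By \eqref{eq:small}, the guard scores at least $2\nrm X-2B_0-L^2$, while every chain piece scores at most $\nrm X+2\delta N+L^2$, which is smaller. So $\pi_0=1$ and $p=0$, and the step multiplies $X$ by a positive scalar. This preserves \eqref{eq:start}. Restarting the run at the first iterate with $\nrm X\le4B_0$, if there is one, we may assume that initially $|x_j|\le1$ for all $j>k$.

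We fix such a run. We omit the step index $n$ where possible, and mark the next iterate with a superscript $+$. The \emph{duration} of a set of steps is the sum of their stepsizes. A step is \emph{exploring} if $p_j>0$ for some $j>k$. Finally, let $P_j=\sum\eta\,p_j$, summed over the whole run.

\begin{lemma}\label{lem:clock}
For $j>k$, we have $P_j\le2T$, and $-1-P_j\le x_j\le1$ at every iterate. There is a possibly empty set $I$ of consecutive steps, of duration at most $2T$, on which $\pi_0=0$, $\nrm z\le\rho$ and $|\theta|\le T/4$. The exploring steps outside $I$ have duration $O(D^2)$.
\end{lemma}
\begin{proof}
\emph{The three updates.} The gradient of $u$ in $X$ is radial, so $x^+=\alpha x-\eta p$ for some $\alpha\in(0,1]$. This gives the bounds on $x_j$.

The gradient of $u$ in $z$ is also radial, so $\nrm{z^+}\le(1-\eta\gamma)\nrm z+O(\eta A)$. Since $A/\gamma=O(\rho/D)$,
\begin{equation}\label{eq:zdecay}
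\nrm{z^+}-\rho/2\le(1-\eta\gamma)(\nrm z-\rho/2).
\end{equation}
In particular, once $\nrm z\le\rho$ holds, it continues to hold.

The clock satisfies $\theta^+=\theta+\eta\omega$, where
\begin{equation}\label{eq:omega}
\omega=\lambda-\frac\theta T-\frac{\pi_0}4\,\mathrm{sign}(\theta)\hub'(|\theta|)+\frac{\inner v{\ii w}}{L^2},\qquad \frac{|\inner v{\ii w}|}{L^2}\le\frac{2A\rho}{L^2}\le\frac1T.
\end{equation}
Thus $\omega\ge0.7-\theta/T$. So $\theta$ increases at rate at least $0.45$ while $\theta\le T/4$, and once it exceeds $T/4$ it stays above $T/4$. The steps with $|\theta|\le T/4$ are therefore consecutive and have duration at most $2T$. We call them the \emph{window}.

\emph{When the guard is active.} At an exploring step, some piece with $j>k$ scores at least as much as the guard. By \eqref{eq:score} and \eqref{eq:small},
\begin{equation}\label{eq:exploring}
u\le b_{k+1}+L^2\qquad\text{at every exploring step.}
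\end{equation}
By \eqref{eq:sizes}, this forces $|\theta|\le8T/D+5\le T/4$ and $\nrm z\le N^2$. So all exploring steps lie in the window, and $P_j\le2T$ for $j>k$. The piece $(k+1,N,N)$ then always scores more than $b_{k+1}-L^2$. Hence
\begin{equation}\label{eq:guardoff}
u\le b_{k+1}-L^2\quad\Longrightarrow\quad\pi_0=0.
\end{equation}

\emph{The set $I$.} Since $\nrm{X^+-X}\le2\eta$, the term $2\hub(\nrm X-B_0)$ varies by at most $8T\le L^2/8$ over the window. So there is a number $\theta_0$ such that, throughout the window,
\[
\Big|\,u-b_{k+1}-\tfrac{L^2}4(|\theta|-\theta_0)-\hub(\nrm z-\rho)\Big|\le\tfrac{L^2}4 .
\]
Let $I$ consist of the steps in the window with $|\theta|\le\theta_0-5$ and $\nrm z\le\rho$. These steps are consecutive, and \eqref{eq:guardoff} gives $\pi_0=0$ on them.

By \eqref{eq:exploring}, an exploring step outside $I$ has either $\theta_0-5<|\theta|\le\theta_0+5$ or $\nrm z>\rho$. Steps of the first kind have duration $O(1)$. Steps of the second kind have duration $O(\gamma^{-1}\ln N)=O(D^2)$, by \eqref{eq:zdecay} and because $\nrm z\le N^2$ at the first exploring step.
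\end{proof}

On $I$, we compare $w$ with the steady state it would approach if $x$ and the clock speed were frozen. Let $\tilde h(x,w)$ be the Moreau envelope, with parameter $\gamma$, of the maximum of the chain pieces alone. Since $\pi_0=0$ on $I$, we have $\nabla\tilde h(x,w)=(p,v)$ there. Define
\begin{equation}\label{eq:Lambda}
\Lambda_\eta(\omega)=\gamma+\ii\int_0^\omega e^{\ii\eta s}\,ds,\qquad\text{so that}\qquad e^{\ii\eta\omega}=1-\eta\gamma+\eta\Lambda_\eta(\omega).
\end{equation}
For $\Omega\in[\frac34,\frac94]$, write $\Lambda=\Lambda_{\bar\eta}(\Omega)$ and $\beta=\gamma+1/\Lambda$. The integral formula gives
\begin{equation}\label{eq:Lambdalip}
|\Lambda_\eta(\omega)-\Lambda|\le|\omega-\Omega|+3|\eta-\bar\eta|.
\end{equation}
Taking $\eta=0$ and $\omega=\Omega$ shows that $|\Lambda-(\gamma+\ii\Omega)|\le\gamma/2$. Consequently $|1/\Lambda|\le2$, the map $\Omega\mapsto1/\Lambda$ is $2$-Lipschitz, and
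\[
\gamma\le\re\beta\le4\gamma,\qquad\im\beta\le-2/5.
\]

\begin{lemma}\label{lem:steady}
For each $x\in\R^N$ and $\Omega\in[\frac34,\frac94]$, there is a probability vector $p^\circ$ such that $v^\circ=\sum_jp^\circ_ja_{jN}$ and $w^\circ=-v^\circ/\Lambda$ satisfy the following.
\begin{enumerate}
\item[(a)] $\nabla\tilde h(x,w^\circ)=(p^\circ,v^\circ)$.
\item[(b)] If $P\ge0$, $x_j\ge-1-P$, and $x_l\le1$ for all $l>j$, then $p^\circ_{>j}\le P/(4T)$.
\item[(c)] Changing $(x,\Omega)$ by $(\Delta x,\Delta\Omega)$ changes $w^\circ$ by at most $O(D)\,(\nrm{\Delta x}/G+A|\Delta\Omega|)$ in norm.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ and $S'$ be as in Lemma~\ref{lem:tree}(b), and let $\varphi(p)=x-\gamma p+b-G^2Sp$. Consider the map that sends a probability vector $p$ to the projection of $p+\varphi(p)$ onto the simplex. By Brouwer's theorem it has a fixed point $p^\circ$. This vector is supported on the indices that maximize $\varphi_j(p^\circ)$.

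(a) We have $w^\circ-\gamma v^\circ=-\beta v^\circ$. At the shifted point $(x-\gamma p^\circ,-\beta v^\circ)$, the piece $(j,l,l')$ has value
\[
x_j-\gamma p_j^\circ+b_j-G^2(Sp^\circ)_l-G^2S'_{l'N}.
\]
For fixed $j$, Lemma~\ref{lem:tree}(b) shows that this is largest at $(l,l')=(j,N)$, where it equals $\varphi_j(p^\circ)-G^2S'_{NN}$. So the pieces $(j,j,N)$ with $p_j^\circ>0$ are maximal. Thus $(p^\circ,v^\circ)$ is a subgradient at the shifted point, which proves (a).

(b) Suppose $p^\circ_{>j}>0$, and let $l>j$ be the last index in the support of $p^\circ$. By Lemma~\ref{lem:tree}(b) and $\varphi_l(p^\circ)\ge\varphi_j(p^\circ)$,
\[
\tfrac13G^2p^\circ_{>j}\le G^2\big((Sp^\circ)_l-(Sp^\circ)_j\big)\le x_l-x_j+\gamma+b_l-b_j\le P+3-\delta\le P.
\]
Now use $G^2=12T$.

(c) Monotonicity of the subdifferential at the two shifted points gives
\[
\inner{\Delta p^\circ}{\Delta x-\gamma\Delta p^\circ}-\inner{\Delta v^\circ}{\Delta(\beta v^\circ)}\ge0.
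\]
Since $\re\beta\ge\gamma$, this implies $\gamma\nrm{\Delta v^\circ}^2\le\nrm{\Delta p^\circ}\nrm{\Delta x}+2A|\Delta\Omega|\,\nrm{\Delta v^\circ}$. Also $\Delta v^\circ=G(\Psi\Delta p^\circ,0)$, so $\nrm{\Delta p^\circ}\le\nrm{\Delta v^\circ}/G$ by Lemma~\ref{lem:tree}(a). Hence $\nrm{\Delta v^\circ}\le\gamma^{-1}(\nrm{\Delta x}/G+2A|\Delta\Omega|)$. Finally, $\nrm{\Delta w^\circ}\le2\nrm{\Delta v^\circ}+2A|\Delta\Omega|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
At each step of $I$, put $\Omega=\lambda-\theta/T\in[\frac34,\frac94]$. Let $(p^\circ,v^\circ,w^\circ)$ be the steady state for the current $(x,\Omega)$, and let $\epsilon=\nrm{w-w^\circ}$. Then $\epsilon\le\rho+2A\le2\rho$, and $|\omega-\Omega|\le1/T$ by \eqref{eq:omega}.

\emph{Tracking the steady state.} On $I$ we have $w=e^{-\ii\theta}z$. The update is therefore
\[
w^+=e^{-\ii\eta\omega}\,\mathcal G(w),\qquad\text{where}\qquad\mathcal G(w')=w'-\eta\big(\gamma w'+\nabla_w\tilde h(x,w')\big).
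\]
The map $\mathcal G$ is a gradient step of size at most $\gamma/6$ on a $\gamma$-strongly convex, $(\gamma+1/\gamma)$-smooth function. So it is $(1-\eta\gamma)$-Lipschitz. By Lemma~\ref{lem:steady}(a), $\mathcal G(w^\circ)=(1-\eta\gamma+\eta\Lambda)w^\circ$. Then \eqref{eq:Lambda} and \eqref{eq:Lambdalip} give
\[
\nrm{e^{-\ii\eta\omega}\mathcal G(w^\circ)-w^\circ}=\eta\,|\Lambda-\Lambda_\eta(\omega)|\,\nrm{w^\circ}\le8\eta A/T.
\]
Between consecutive steps of $I$, we have $\nrm{\Delta x}\le\eta$ and $|\Delta\Omega|\le3\eta/T$. Lemma~\ref{lem:steady}(c) and \eqref{eq:sizes} now yield
\[
\epsilon^+\le(1-\eta\gamma)\,\epsilon+O(\eta D^2/G).
\]
We sum this over $I$, using $\epsilon\le2\rho$ at the first and last steps:
\begin{equation}\label{eq:track}
\gamma\sum_I\eta\,\epsilon\le4\rho+O(D^2T/G)=O(D^3G).
\end{equation}

\emph{Geometric decay along the chain.} Let $k<j<N$. The second index of a chain piece is at least its first, so $p_{j+1}\le q_{>j}$. On $I$, the first block of $v-v^\circ$ is $G\Psi(q-p^\circ)$, and $\nrm{v-v^\circ}\le\epsilon/\gamma$ because $\tilde h$ is $1/\gamma$-smooth. By Lemmas~\ref{lem:tree}(a), \ref{lem:clock} and~\ref{lem:steady}(b),
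\[
p_{j+1}\le p^\circ_{>j}+\frac{\sqrt D}{\gamma G}\,\epsilon\le\frac{P_j}{4T}+\frac{\sqrt D}{\gamma G}\,\epsilon\qquad\text{on }I.
\]
Multiply by $\eta$, sum over $I$ using \eqref{eq:track}, and add the exploring steps outside $I$. This gives
\[
P_{j+1}\le\tfrac12P_j+O(D^{11/2})\le\tfrac12P_j+D^6.
\]
Since $P_{k+1}\le2T\le2^D$, the index $k'=k+D+1$ satisfies $P_{k'}\le1+2D^6\le\delta/2$.

\emph{No weight beyond $k'$.} Consider any iterate and any chain piece $(j,l,l')$ with $j>k'$. Then $(k',l,l')$ is also a chain piece. By \eqref{eq:score} and Lemma~\ref{lem:clock}, its score is larger by at least $\delta-2-P_{k'}-\gamma>0$. So $p_j=0$ for all $j>k'$, and $\nabla F=\nabla F^{(k')}$.
\end{proof}

\subsection{From one run to the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D$ be the least integer with $D\ge D_0$ and $2^D>R(D+1)$. Then $D=O(\log 2R)$ and $N=O(R\log2R)$.

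\emph{Scaling.} For the first claim, let $H_0=c_1D$. Here $c_1\ge1200$ is a universal constant, large enough that $F$ is $H_0$-smooth. For the second claim, let $H_0=2T\ge c_1D$. Give machine $m$ the objective
\[
\xi\mapsto C\,F_m(B_0\xi/B),\qquad\text{where}\qquad C=\min\left\{\frac{HB^2}{H_0B_0^2},\ \frac{\bz B}{2LB_0}\right\}.
\]
By Lemma~\ref{lem:regular}, these objectives satisfy the assumptions of Section~\ref{sec:setup}. A step of size at most $2/H$ on them corresponds to a step of size at most $2/H_0\le\gamma/6$ on $F_m$. The stepsize conditions of Lemma~\ref{lem:round} therefore hold. For the first claim, $\bar\eta$ is the constant stepsize of the run. For the second, all stepsizes are at most $1/T$ and we take $\bar\eta=0$. We continue in the unscaled units.

\emph{Random rotation.} Draw $U$ uniformly at random, and condition on the method's seed. Let $k_r=r(D+1)$. Consider an \emph{ideal} execution, in which machine $m$ uses $F^{(k_r)}-\lambda_mLy$ in round $r$. Its starting points in round $r$ depend only on the first $k_{r-1}$ columns of $U$. We regard the output as a starting point for round $R+1$.

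Given those columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-N$. By the standard bound on spherical caps, each inequality in \eqref{eq:start}, with $k=k_{r-1}$, fails with probability at most $2\exp(-(d-N)/(32B_0^2))$. There are at most $N(MR+1)$ such inequalities. If
\[
d\ge N+32B_0^2\ln\big(4N(MR+1)\big),
\]
then they all hold with probability at least $1/2$.

On this event, the real execution equals the ideal one, by induction on $r$. Indeed, suppose they agree before round $r$. Then they have the same starting points in round $r$. By Lemma~\ref{lem:round}, every gradient in the real run equals the gradient of the ideal objective at the same point. So the two runs agree step by step, including any adaptive choices of stepsize.

Since $k_R<N$, the output satisfies the hypothesis of Lemma~\ref{lem:regular} on this event. Its error is then at least $C\delta N/2$. Averaging over $U$ and the seed, some fixed $U$ gives
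\[
\E F(\hat x)-F^*\ge\frac{C\delta N}4=\min\left\{\frac{HB^2}{36H_0D^7N^2},\ \frac{\bz B}{24D^4N^{5/6}}\right\}.
\]
Substituting $H_0$ and the bounds on $D$ and $N$ proves both claims.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Define the convex function
\[
\Phi(x)=\min\Big\{\frac1M\sum_m\Big(F_m(x+s_m)+\frac{\nrm{s_m}^2}{2t}\Big)\ :\ \sum_ms_m=0\Big\}.
\]
Taking $s_m=0$ shows that $\Phi\le F$. For any feasible $(s_m)$, convexity gives
\[
\frac1M\sum_mF_m(x+s_m)\ge F(x)+\frac1M\sum_m\inner{\nabla F_m(x)-\nabla F(x)}{s_m}.
\]
With \eqref{eq:zeta}, it follows that
\begin{equation}\label{eq:sandwich}
F-t\bz^2/2\le\Phi\le F.
\end{equation}

Let $y_r^m$ be the exact minimizer of machine $m$'s problem in round $r$, and let $y_r$ be the average of the $y^m_r$. Splitting the local variables into their mean and their deviations shows that $y_r$ minimizes $\Phi(x)+\frac1{2t}\nrm{x-w_r}^2$. Hence
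\begin{equation}\label{eq:proxineq}
2t\big(\Phi(y_r)-\Phi(u)\big)\le\nrm{w_r-u}^2-\nrm{y_r-u}^2\qquad\text{for all }u.
\end{equation}
For $r\ge1$ we have $a_r^2-a_r=a_{r-1}^2$ and $\max\{1,r/2\}\le a_r\le r$. Put $y_0=v_0=0$, and define
\begin{gather*}
v_r=y_{r-1}+a_r(y_r-y_{r-1}),\qquad d_r=w_r-\big(1-\tfrac1{a_r}\big)y_{r-1}-\tfrac1{a_r}v_{r-1},\\
E_r=2ta_r^2\big(\Phi(y_r)-F^*\big)+\nrm{v_r-x^*}^2+B^2.
\end{gather*}
Then $E_0\le2B^2$. By \eqref{eq:sandwich} and $ta_r\bz\le B$,
\begin{equation}\label{eq:Elower}
E_r\ge2ta_r^2\big(F(y_r)-F^*\big)+\nrm{v_r-x^*}^2.
\end{equation}
Apply \eqref{eq:proxineq} with $u=(1-1/a_r)y_{r-1}+x^*/a_r$, use the convexity of $\Phi$, and multiply by $a_r^2$. This gives
\[
E_r\le E_{r-1}+\nrm{v_{r-1}-x^*+a_rd_r}^2-\nrm{v_{r-1}-x^*}^2.
\]
By \eqref{eq:Elower}, it follows that $\sqrt{E_r}\le\sqrt{E_{r-1}}+a_r\nrm{d_r}$.

Let $\epsilon=B/(6R^2\kappa)$. We show by induction that $\nrm{x_r-y_r}\le\epsilon$ and $\sqrt{E_r}\le\sqrt2B+3rR\epsilon\le2B$. Suppose this holds before round $r$. The point $w_r-d_r$ is the momentum formula applied to the $y$'s in place of the $x$'s, and the momentum coefficient lies in $[0,1]$. So $\nrm{d_r}\le3\epsilon$, which gives the bound on $E_r$. The point $w_r-d_r$ is also a convex combination of $v_0,\dots,v_{r-1}$, so $\nrm{w_r-x^*}\le3B$. Therefore
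\[
\nrm{w_r-y_r^m}\le t\nrm{\nabla F_m(w_r)}\le t(3HB+\bz)\le3\kappa B.
\]
Each local step multiplies the distance to $y_r^m$ by at most $1-1/\kappa$. Hence $\nrm{x_r-y_r}\le3\kappa Be^{-K/\kappa}\le\epsilon$, which completes the induction.

Now \eqref{eq:Elower} gives $F(y_R)-F^*\le8B^2/(tR^2)=8\bz B/R$. By smoothness,
\[
F(x_R)-F^*\le2\big(F(y_R)-F^*\big)+H\epsilon^2\le17\,\bz B/R.
\]
This proves Theorem~\ref{thm:upper}.\qed

\end{document}
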